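\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\var}{{\rm Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\title{A short analysis of a Markov chain for simulating\\
high dimensional Gaussian vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kahal\'e's error bounds for a Markov chain that
simulates a \(d\)-dimensional Gaussian vector from its correlation matrix.
After \(n\) steps, the chain is within quadratic Wasserstein distance
\(d/\sqrt n\) of its target, and the average of a \(\kappa\)-Lipschitz function
along the chain has mean square error at most \(9\kappa^2d^2/n\). The original
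constant was \(18\). As in the original statement, the correlation matrix may be
singular, and the Lipschitz condition is needed only in mean square. The
Gaussian covariance estimates of the original proof are replaced by an
elementary inequality that holds for every reversible Markov chain.
\end{abstract}

\section{Introduction}
Gaussian vectors with many coordinates arise in spatial statistics, finance and
machine learning. Let \(V\) be a \(d\times d\) correlation matrix, that is, a
positive semi-definite matrix with unit diagonal. Sampling from \(N(0,V)\)
through a Cholesky factor requires order \(d^3\) operations and order \(d^2\)
memory. \citet{K} proposed a Markov chain that reads one column of \(V\) per step
and stores a single vector. Its inputs are indices \(i_0,i_1,\dots\), uniform on
\(\{1,\dots,d\}\), and standard Gaussian variables \(g_0,g_1,\dots\), all mutually
independent. With \(e_1,\dots,e_d\) the canonical basis of \(\mathbb R^d\), the
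chain is
\begin{equation}\label{eq:X}
X_0=0,\qquad X_{n+1}=X_n+(g_n-e_{i_n}^TX_n)Ve_{i_n}.
\end{equation}
Given a function \(h\), one estimates \(m=\E(h(X))\), where \(X\sim N(0,V)\), by
averaging \(h\) along the chain. The error is measured by
\[
\text{MSE}(n)=\E\Bigl(\bigl(\frac1n\sum_{j=0}^{n-1}h(X_j)-m\bigr)^2\Bigr).
\]
Kahal\'e's main theorem (his Theorem~4.1; we use the numbering of the arXiv
version) states that \(\text{MSE}(n)\le18\kappa^2d^2/n\) for a class of functions
that contains the \(\kappa\)-Lipschitz ones. It rests on his Theorem~3.1, which
bounds by \(d/\sqrt n\) the distance from the law of \(X_n\) to \(N(0,V)\) in the
quadratic Wasserstein metric
\[
\mathcal W_2(\mu,\mu')=\inf_{U\sim\mu,\,U'\sim\mu'}(\E(\|U-U'\|^2))^{1/2}.
\]

This paper proves both theorems from scratch, under their original hypotheses.
Section~\ref{se:notation} couples \eqref{eq:X} with a stationary chain and checks
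that the latter is reversible. Section~\ref{se:W} derives the Wasserstein bound
from one matrix recursion. Section~\ref{se:MSE} proves that
\(\text{MSE}(n)\le9\kappa^2d^2/n\), and contains the main simplification. The
original proof fixes the indices, computes the cross-covariance matrix of each
pair of states, and factors it. It then applies a Gaussian covariance inequality
(Lemma~C.1), proved with five auxiliary Gaussian vectors, and sums the resulting
bounds over products of projections and their transposes (Lemmas~4.2 and~4.4).
Lemma~\ref{le:main} below replaces all these steps. Its idea is that \(X_j\) is
independent of the starting point of the stationary chain, so conditioning on
that point turns the coupling error into a bound on the autocovariances.

The coupling, the telescoping sum in Section~\ref{se:W}, and the splitting of the
error into a stationary part and a coupling part are taken from \citet{K}, whose
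proof also cuts each time lag in half. The chain is of hit-and-run type, and
such chains are well known to be reversible \citep[see, e.g.,][Theorem~1]{BEO}.
\citet{BEO} use the same coupling to obtain Wasserstein contraction for
nondegenerate Gaussian targets; for \eqref{eq:X}, their rate is proportional to
the smallest eigenvalue of \(V\). The recursion \eqref{eq:C} is a standard tool for
the randomized Kaczmarz method \citep[see, e.g.,][Appendix~C]{Ev}. The two
ingredients of Lemma~\ref{le:main} are also classical: self-adjointness is used
to study autocovariances by \citet{KV} and \citet{G}, and couplings are used to
bound conditional expectations by \citet{Wu}. Mean square error bounds that do
not require reversibility are given by \citet{JO}, under a contraction
assumption, and by \citet[Theorem~2.1]{K22}. The latter involves the series
\(\sum_j\sqrt{\nu(j)/(j+1)}\), where \(\nu(j)\) bounds a squared coupling error.
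This series diverges at the rate \(\nu(j)=\Theta(1/j)\) provided by
Theorem~\ref{th:W}. We know of no earlier proof of the \(O(\kappa^2d^2/n)\) bound
other than the original one.

\section{Notation and properties of the coupling}\label{se:notation}
We write \(\|x\|\) for the Euclidean norm, and \(A\le B\) when the symmetric matrix
\(B-A\) is positive semi-definite. The vectors \(f_i=\sqrt Ve_i\) have unit length
and satisfy \(\sum_if_if_i^T=V\). Hence the matrices \(P_i=I-f_if_i^T\) are
orthogonal projections, and
\begin{equation}\label{eq:meanP}
\frac1d\sum_{i=1}^dP_i=I-\frac Vd.
\end{equation}
Take \(Y_0=0\), and \(Z_0\sim N(0,I)\) independent of \((i_n,g_n)_{n\ge0}\). Define
\[
Y_{n+1}=P_{i_n}Y_n+g_nf_{i_n},\qquad Z_{n+1}=P_{i_n}Z_n+g_nf_{i_n}.
\]
Multiplying the first recursion by \(\sqrt V\) gives \eqref{eq:X}, so
\(X_n=\sqrt VY_n\). The difference \(D_n=Z_n-Y_n\) equals \(M_nZ_0\), where
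\(M_n=P_{i_{n-1}}\cdots P_{i_0}\) and \(M_0=I\).

\begin{lemma}\label{le:coupling}
The Markov chain \((Z_n)\) is stationary and reversible, i.e.\
\((Z_0,Z_1)\sim(Z_1,Z_0)\). Conditionally on the indices \((i_k)\), the pair
\((X_n,\sqrt VZ_n)\) is centered Gaussian, and
\begin{equation}\label{eq:cov}
V=\cov(\sqrt VZ_n)=\cov(X_n)+\cov(\sqrt VD_n).
\end{equation}
\end{lemma}
\begin{proof}
Condition on the indices, and let \(i=i_0\). Then
\[
Z_0=P_iZ_0+(f_i^TZ_0)f_i,\qquad Z_1=P_iZ_0+g_0f_i.
\]
As \(P_if_i=0\), the Gaussian variables \(P_iZ_0\), \(f_i^TZ_0\) and \(g_0\) are
independent. The last two are standard, and swapping them swaps \(Z_0\) and
\(Z_1\). Thus \((Z_0,Z_1)\sim(Z_1,Z_0)\), conditionally and hence unconditionally.
In particular, a step with any fixed index preserves \(N(0,I)\), so
\(Z_n\sim N(0,I)\) given the indices. Finally, given the indices, \(X_n\) is linear
in \(g_0,\dots,g_{n-1}\) and \(D_n\) is linear in \(Z_0\). They are therefore
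independent centered Gaussian vectors, and \(\sqrt VZ_n=X_n+\sqrt VD_n\).
\end{proof}

\section{Bounding the Wasserstein distance}\label{se:W}
Set \(C_n=\E(D_nD_n^T)\). The squared coupling error at time \(n\) is
\[
a_n=\E(\|\sqrt VZ_n-X_n\|^2)=\tr(VC_n)=\E(\tr(M_n^TVM_n)),
\]
which is the quantity written \(\E(\|M_n\|^2)\) by \citet{K}.

\begin{theorem}\label{th:W}
The sequence \((a_n)\) is non-increasing, and \(\sum_{j=0}^\infty a_j\le d^2\). For
\(n\ge0\), the vector \(X_n\) is centered, \(\cov(X_n)\le V\), and the law \(\mu_n\)
of \(X_n\) satisfies
\[
\mathcal W_2(\mu_n,N(0,V))^2\le\tr(V-\cov(X_n))=a_n\le\frac{d^2}{n+1}.
\]
\end{theorem}
\begin{proof}
Since \(D_{n+1}=P_{i_n}D_n\), with \(i_n\) independent of \(D_n\),
\begin{equation}\label{eq:C}
C_0=I,\qquad C_{n+1}=\frac1d\sum_{i=1}^dP_iC_nP_i.
\end{equation}
Taking traces and using \(P_i^2=P_i\) and \eqref{eq:meanP} gives
\(\tr(C_{n+1})=\tr(C_n)-a_n/d\). Hence \(\sum_ja_j\le d\,\tr(C_0)=d^2\). Next,
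\(C_1=I-V/d\le C_0\), and the map \(C\mapsto d^{-1}\sum_iP_iCP_i\) preserves the
order \(\le\). So \(C_{n+1}\le C_n\) for all \(n\). It follows that \((a_n)\) is
non-increasing, and that \((n+1)a_n\le d^2\).

Averaging Lemma~\ref{le:coupling} over the indices shows that \(X_n\) is centered
and that \(V-\cov(X_n)=\sqrt VC_n\sqrt V\), a positive semi-definite matrix with
trace \(a_n\). As \(\sqrt VZ_n\sim N(0,V)\), the squared Wasserstein distance is at
most \(a_n\).
\end{proof}

\section{Upper bound on the mean square error}\label{se:MSE}
The class of functions is that of \citet[Definition~4.1]{K}.

\begin{definition}
A Borel function \(h:\mathbb R^d\to\mathbb R\) is \((\kappa,V)\)-Lipschitz if
\begin{equation}\label{eq:Lip}
\E((h(U)-h(U'))^2)\le\kappa^2\,\E(\|U-U'\|^2)
\end{equation}
whenever \(U\) and \(U'\) are centered and jointly Gaussian, with \(\cov(U)\le V\)
and \(\cov(U')\le V\).
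\end{definition}

Every \(\kappa\)-Lipschitz function qualifies. Taking \(U'=0\) shows that \(h\) is
square-integrable under \(N(0,V)\). The next lemma involves no Gaussian structure.

\begin{lemma}\label{le:main}
Let \((Z_j)\) be any stationary reversible Markov chain, with marginal law \(\pi\),
and let \(\phi\in L^2(\pi)\) have mean zero. If \(\xi_0,\dots,\xi_{n-1}\) are
square-integrable random variables, each independent of \(Z_0\), then
\[
\E\Bigl(\bigl(\sum_{j=0}^{n-1}\xi_j\bigr)^2\Bigr)
\le9n\sum_{j=0}^{n-1}\E((\phi(Z_j)-\xi_j)^2).
\]
\end{lemma}
\begin{proof}
Let \(K\) be the transition operator of the chain on \(L^2(\pi)\). It is a
contraction by Jensen's inequality, and is self-adjoint by reversibility. Put
\(\beta_j=\phi(Z_j)-\xi_j\), \(B=\sum_{j<n}\E(\beta_j^2)\) and
\(S=\sum_{j<n}\phi(Z_j)\).

By independence, \(\E(\beta_j|Z_0)=K^j\phi(Z_0)-\E(\xi_j)\). Since \(K^j\phi\) has
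mean zero,
\begin{equation}\label{eq:Kj}
\|K^j\phi\|_\pi^2=\var(\E(\beta_j|Z_0))\le\E(\beta_j^2).
\end{equation}
If \(k=2j\) or \(k=2j+1\), then
\(|\langle\phi,K^k\phi\rangle_\pi|
=|\langle K^j\phi,K^{k-2j}K^j\phi\rangle_\pi|\le\|K^j\phi\|_\pi^2\). Therefore
\begin{equation}\label{eq:S}
\E(S^2)=\sum_{0\le j,l<n}\langle\phi,K^{|j-l|}\phi\rangle_\pi
\le2n\sum_{k=0}^{n-1}|\langle\phi,K^k\phi\rangle_\pi|
\le4n\sum_{j=0}^{n-1}\|K^j\phi\|_\pi^2.
\end{equation}
By \eqref{eq:Kj} and \eqref{eq:S}, the \(L^2\)-norm of \(S\) is at most
\(2\sqrt{nB}\). By the Cauchy--Schwarz inequality, that of \(\sum_{j<n}\beta_j\) is
at most \(\sqrt{nB}\). Their difference \(\sum_{j<n}\xi_j\) thus has norm at most
\(3\sqrt{nB}\).
\end{proof}

\begin{theorem}\label{th:MSE}
Let \(V\) be any \(d\times d\) correlation matrix, let \(h\) be
\((\kappa,V)\)-Lipschitz, and let \(m\) be the mean of \(h\) under \(N(0,V)\). For
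\(n\ge1\), the chain \eqref{eq:X} satisfies
\[
\E\Bigl(\bigl(\frac1n\sum_{j=0}^{n-1}h(X_j)-m\bigr)^2\Bigr)
\le9\kappa^2\frac{d^2}n.
\]
\end{theorem}
\begin{proof}
Let \(\phi(z)=h(\sqrt Vz)-m\) and \(\xi_j=h(X_j)-m\). Being a function of
\((i_k,g_k)_{k<j}\), the variable \(\xi_j\) is independent of \(Z_0\). By
Lemma~\ref{le:coupling}, we may apply \eqref{eq:Lip} to \((\sqrt VZ_j,X_j)\)
conditionally on the indices. Averaging over the indices gives
\[
\E((\phi(Z_j)-\xi_j)^2)\le\kappa^2a_j.
\]
In particular, \(\xi_j\) is square-integrable. Since \(\sum_ja_j\le d^2\) by
Theorem~\ref{th:W}, the result follows from Lemma~\ref{le:main} on dividing by
\(n^2\).
\end{proof}

\subsection{Burn-in and weaker regularity}
Both theorems are now proved. We add that the same argument yields the more
general Lemma~4.4 of \citet{K}, which he uses when \(V\) is positive definite. Let
\(0<\gamma\le1\), and assume \eqref{eq:Lip} with right-hand side
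\(\kappa^2(\E(\|U-U'\|^2))^\gamma\). With \(\phi\), \(\xi_j\) and \(\beta_j\) as
above, conditioning on the indices now gives \(\E(\beta_j^2)\le r_j\), where
\(r_j=\kappa^2\E((\tr(M_j^TVM_j))^\gamma)\).

Let \(0\le\delta\le b<n\) be integers, \(\Sigma=\|\phi\|_\pi\), and
\(R=\sum_{j=\delta}^{n-1}r_j\). Bound \(\|K^j\phi\|_\pi^2\) by \(\Sigma^2\) for
\(j<\delta\), and by \eqref{eq:Kj} for \(j\ge\delta\). By stationarity and
\eqref{eq:S}, the second moment of \(\sum_{j=b}^{n-1}\phi(Z_j)\) is at most
\(4(n-b)(\delta\Sigma^2+R)\). That of \(\sum_{j=b}^{n-1}\beta_j\) is at most
\((n-b)R\). Using \((x-y)^2\le2x^2+2y^2\), we obtain
\[
\E\Bigl(\bigl(\frac1{n-b}\sum_{j=b}^{n-1}h(X_j)-m\bigr)^2\Bigr)
\le\frac{8\delta\Sigma^2+10R}{n-b}.
\]
This is his lemma, with \(10\) in place of \(18\).

\section{Conclusion}
The mean square error bound for the chain \eqref{eq:X} follows from two facts:
the squared coupling errors sum to at most \(d^2\), and the stationary chain is
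reversible. No separate estimate of correlations between functions of Gaussian
vectors is needed. Lemma~\ref{le:main} assumes neither a spectral gap nor a
contraction rate, so it applies to any reversible sampler that admits such a
coupling with summable squared errors.

\end{document}
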